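# Exact Kernel k-Means via Centroid Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel k-means is NP-hard, and sampled centroids are normally used to give up more accuracy in exchange for speed. We show that sampling can instead solve the problem exactly. Suppose that the kernel is bounded and that the k-th cluster lowers the optimal distortion by a constant β per point. Then a global optimum can be found in polynomial time, whatever the dimension of the feature space. The condition holds with high probability for samples from every fixed distribution with at least k support points in feature space. For two clusters, our exponent $O(\beta^{-1}\log\beta^{-1})$ is optimal up to the logarithm under the randomized Exponential Time Hypothesis. We also show that $\tilde\Theta(n^{3/2})$ kernel evaluations are necessary and sufficient to reach an exact fixed point of the kernel k-means iteration.

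## 1 Introduction

Kernel k-means clusters data in an implicit feature space, at a cost of $\Theta(n^2)$ per iteration. The CATS algorithm of Kang, Lim and Jung [15] lowers this cost by representing each centroid with $l$ sampled points. It loses a factor $1+1/l$ in expectation on each current cluster, as in the sampling lemma of [14]. This guarantee says nothing about the final clustering, and the iteration may oscillate forever. In this paper, we ask whether sampled centroids can lead to an exact answer.

The problem is NP-hard for $k=2$ [2]. The classical exact algorithm takes time $n^{O(k\cdot\dim)}$ [14], and the dimension can be $n$ for a kernel. Approximation schemes take time exponential in $1/\varepsilon$, which is conditionally necessary in general [10]. The known exact polynomial-time algorithms in high dimension assume that the optimum survives perturbations of the data [1, 3, 11]. This forces an empty region between clusters and excludes even two overlapping Gaussians. Ben-David [6] criticizes such assumptions and asks for one that ordinary data satisfy.

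We assume only that the kernel is bounded and that $k$ clusters are noticeably better than $k-1$. Conditions of this type were known to give approximation schemes [4, 18]. To our knowledge, Theorem 1 is the first exact polynomial-time algorithm under such a condition. Theorem 2 gives a sub-quadratic number of kernel evaluations together with exact convergence, and Theorem 3 gives lower bounds for both results.

## 2 Preliminaries

### 2.1 Kernel Methods

We identify the data with their feature vectors $x_1,\dots,x_n$ in a Hilbert space. An algorithm sees them only by evaluating entries $K_{ij}=x_i\cdot x_j$ of the Gram matrix. We assume $K_{ii}\le1$, which holds for the Gaussian kernel and for any bounded kernel after scaling. Running time counts kernel evaluations and arithmetic operations.

### 2.2 Kernel k-Means

Let $k\ge2$. A clustering is a map $\sigma:[n]\to[k]$, with clusters $\sigma_h=\sigma^{-1}(h)$ and centroids $m_h(\sigma)$. An empty cluster has centroid $0$. The distortion is

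$$D(\sigma)=\sum_i\|x_i-m_{\sigma(i)}(\sigma)\|^2=\operatorname{Tr}K-\sum_{h:\sigma_h\ne\emptyset}\frac{Q_h(\sigma)}{|\sigma_h|},\qquad Q_h(\sigma)=\sum_{i,j\in\sigma_h}K_{ij}.\tag{1}$$

Its minimum is $D_k^*$. We write $d(\sigma,\tau)$ for the number of points with $\sigma(i)\ne\tau(i)$. A *fixed point* is a clustering with no empty cluster that is unchanged when every point selects its nearest centroid, with ties going to the smallest index.

For $0<\beta\le1/2$, the data have **gap $\beta$** if

$$D^*_{k-1}-D^*_k\ge\beta n.\tag{2}$$

Our algorithms receive such a $\beta$ as input. Clusters may overlap, and the optimum need not be unique. Throughout, $\lambda_0=\beta/(128n)$.

## 3 Algorithm

The key fact is that few points can lie near the boundary of an optimal clustering. Moving $a$ points of margin $t$ across a boundary costs at most $at$. Recomputing the centroids then gains $\Omega(\beta a^2/n)$. Optimality therefore forces $a=O(nt/\beta)$. The case $a=1$ is familiar from Hartigan's method [19], and Levrard [16] assumes a bound of this form, with a small constant, to obtain fast statistical rates.

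Suppose now that we know the optimal centroids approximately. Only a thin band of points has uncertain labels, and the band shrinks in proportion to the error. A constant number of samples from the band, with correctly guessed updates, therefore reduces the error by a constant factor. After $O(\log n)$ such phases no label is uncertain. All the guesses are correct with inverse polynomial probability.

The updates are perceptron steps. Guessing such steps was used for stable instances in [11], and sampling from a shrinking band comes from active learning [5].

**Algorithm 1** Boundary Sampling (one run)

**Input:** Kernel $K$, number of clusters $k$, gap $\beta$, threshold $E_{\rm stop}$
**Output:** A clustering $\sigma$

The current centers $c_h$ define scores $s_h(i)=b_h-2x_i\cdot c_h$ and the current clustering $\sigma(i)=\arg\min_h s_h(i)$.

1. For each $h$, guess uniformly $\hat n_h\in[n]$ and a multiple $b_h$ of $n^{-2}$ in $[0,1]$.
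2. Set all $c_h\leftarrow0$, $E\leftarrow E_1:=2^{-17}\beta^3n$ and $P\leftarrow n$.
3. Begin a *phase*. Set $G=\beta E/(10^4k)$, $t_h=\sqrt{G/\hat n_h}$ and $u=7\sqrt{P/(\beta n)}$.
4. Repeat for $\lceil P/G\rceil$ *rounds*:
   - Let $U$ be the set of points whose two smallest scores differ by at most $2u$.
   - With probability $1/2$, or if $U$ is empty, do nothing.
   - Otherwise choose $i\in U$, $h\in[k]$ and a sign uniformly, and set $c_h\leftarrow c_h\pm t_hx_i$.
5. If $E\le E_{\rm stop}$, return $\sigma$.
6. Set $c_h\leftarrow m_h(\sigma)$ for all $h$ simultaneously. Set $E\leftarrow E/2$, then $P\leftarrow8E$, and go to line 3.

### 3.1 Analysis

We first count the cost of a run. Only the products $x_i\cdot c_h$ are stored, so a round takes $O(nk)$ time and line 6 takes $O(n^2)$. The first phase has $O(k/\beta^4)$ rounds and each later phase has $O(k/\beta)$. With $E_{\rm stop}=\lambda_0/2$ there are $O(\log n)$ phases. We repeat the run and keep the best output. The next two results are proved in Appendix A.

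**Theorem 1.** *If the data have gap $\beta$, then with probability at least $1-e^{-n}$, repeating Algorithm 1 finds a clustering of distortion exactly $D_k^*$ in time*

$$2^{\mathrm{poly}(1/\beta)}\;n^{O((k/\beta)\log(1/\beta))}.$$

*The same expression bounds the number of optimal clusterings.*

The gap implies $k\le8/\beta$, so this is polynomial time for each fixed $\beta$.

**Corollary 1.** *Fix $k$, a bounded kernel, and any distribution whose image in feature space has at least $k$ support points. Then kernel k-means on $n$ independent samples can be solved exactly in polynomial time, with probability $1-e^{-\Omega(n)}$.*

Thus the empirical risk minimizer studied in statistical work such as [8] is computable in polynomial time for each fixed distribution.

Algorithm 1 reads all of $K$. In Appendix B we let many runs share a small sample of its entries.

**Theorem 2.** *If the data have gap $\beta$, there is an algorithm with a time bound of the form in Theorem 1 that evaluates the kernel at most*

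$$n^{3/2}(\beta^{-1}\log n)^{O(1)}$$

*times in total. With probability at least $1-1/n$, it outputs an exact fixed point of distortion at most $D_k^*+\beta/128$.*

For constant $\beta$ and $D_k^*=\Theta(n)$, the relative error is $O(1/n)$. With the same number of evaluations, the guarantees of CATS and of Nyström methods [8, 17] are of order $n^{-1/2}$, and neither gives a fixed point. Without a gap, relative error $\varepsilon$ requires $\Omega(nk/\varepsilon)$ evaluations [13].

## 4 Lower Bounds

The following theorem is proved in Appendix C.

**Theorem 3.** *Let $k=2$, and consider randomized algorithms that succeed with probability $2/3$.*

*(a) Under the randomized Exponential Time Hypothesis, no algorithm finds an optimum for all data of gap $\beta$ in time $f(\beta)\,n^{o(1/\beta)}$, for any computable $f$.*

*(b) Finding an optimum requires $\Omega(n^2)$ kernel evaluations, even with gap $1/5$.*

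*(c) Finding any fixed point requires $\Omega(n^{3/2})$ kernel evaluations, even with gap $1/5$.*

So the exponent $3/2$ in Theorem 2 is optimal, and its additive error cannot be made zero. Part (a) is a reduction from multicolored clique; see [21] for reductions with the dimension as a parameter. Our polynomials have large degree, and we make no claim of practical speed.

## Appendix A: Proof of Theorem 1

In Appendices A and B we assume $n\ge\beta^{-C}$ for a large absolute constant $C$. For smaller $n$, reading $K$ and trying all clusterings meets the stated bounds.

Call a clustering $\tau$ *firm* if

$$D(\tau)\le D(\sigma)+\lambda_0\,d(\sigma,\tau)\quad\text{for all }\sigma.$$

Every optimum is firm. Every firm clustering has distortion at most $D_k^*+\beta/128$.

Fix a firm $\tau$ with centroids $\mu_h$ and cluster sizes $n_h$, and let $\nu_{hg}=\min(n_h,n_g)$. By (2), no cluster is empty. Serving the smaller of two clusters by the centroid of the other leaves $k-1$ centers and adds $\nu_{hg}\|\mu_h-\mu_g\|^2$ to the cost. Hence, for $h\ne g$,

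$$\nu_{hg}\|\mu_h-\mu_g\|^2\ge\beta n/2.\tag{3}$$

Since $\|\mu_h-\mu_g\|\le2$, this gives $n_h\ge\beta n/8$ and $k\le8/\beta$.

Define the true scores and the *regrets* by

$$s_h^*(i)=\|\mu_h\|^2-2x_i\cdot\mu_h,\qquad r_i(g)=s_g^*(i)-s^*_{\tau(i)}(i),\qquad R(\sigma)=\sum_ir_i(\sigma(i)).$$

Expanding $\sum_i\|x_i-\mu_{\sigma(i)}\|^2$ in two ways gives

$$D(\sigma)+\sum_h|\sigma_h|\,\|m_h(\sigma)-\mu_h\|^2=D(\tau)+R(\sigma).\tag{4}$$

By firmness,

$$\sum_h|\sigma_h|\,\|m_h(\sigma)-\mu_h\|^2\le R(\sigma)+\lambda_0d(\sigma,\tau).\tag{5}$$

**Lemma 1.** *The following hold.*

*(a) We have $r_i(g)\ge\lambda_0$ whenever $g\ne\tau(i)$. In particular, $\tau$ is a fixed point and $R(\sigma)\ge\lambda_0d(\sigma,\tau)$.*

*(b) If $h\ne g$ and $0<t<\beta/128$, at most $128t\nu_{hg}^2/(\beta n)$ points $i\in\tau_h$ have $r_i(g)\le t$.*

*(c) For every $t>0$, at most $128nt/\beta$ points $i$ have $r_i(g)\le t$ for some $g\ne\tau(i)$.*

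*Proof.* Write $\nu=\nu_{hg}$ and $\Delta=\|\mu_h-\mu_g\|$. Take any $a$ points of $\tau_h$, where $1\le a\le\nu$, and let $\rho$ be their average value of $r_i(g)$. We claim that

$$\rho\ge\frac{a\beta n}{128\nu^2}.\tag{6}$$

If $\rho>\Delta^2/2$, this follows from (3). Assume $\rho\le\Delta^2/2$, and let $\sigma$ be obtained from $\tau$ by moving these points to cluster $g$. By (5) and (3), $\rho\ge-\lambda_0\ge-\Delta^2/2$.

Let $z$ be the mean of the moved points, and put $p=\|z-\mu_h\|$ and $q=\|z-\mu_g\|$. Regret is affine in the point, so $\rho=q^2-p^2$. As $p+q\ge\Delta$, we get $|q-p|\le\Delta/2$, and therefore $p,q\ge\Delta/4$. In particular $a<n_h$. Now (5) reads

$$a(\rho+\lambda_0)\ge\frac{a^2p^2}{n_h-a}+\frac{a^2q^2}{n_g+a}\ge\frac{a^2\Delta^2}{32\nu}\ge\frac{a^2\beta n}{64\nu^2},$$

because one of the two denominators is at most $2\nu$. Since $\lambda_0\le a\beta n/(128\nu^2)$, this proves (6).

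Taking $a=1$ gives (a). In (b), the set cannot contain $\nu$ points, since (6) would give $t\ge\beta/128$. We may thus apply (6) to the whole set. Part (c) is trivial for $t\ge\beta/128$. Otherwise sum (b) and use $\sum_{h,g}\nu_{hg}^2\le\sum_{h,g}n_hn_g=n^2$. □

For centers $c=(c_h)$, let $\Psi(c)=\sum_hn_h\|c_h-\mu_h\|^2$.

**Lemma 2.** *If $R(\sigma)\le E_1$, then $|\sigma_h|\ge n_h/2\ge\beta n/16$ for every $h$, and $\Psi(m(\sigma))\le4R(\sigma)$.*

*Proof.* By Lemma 1(c), $d(\sigma,\tau)\le128nt/\beta+E_1/t$ for every $t>0$. The best $t$ gives

$$d(\sigma,\tau)\le2\sqrt{128nE_1/\beta}=\beta n/16\le n_h/2.$$

This proves the first claim. The second follows from (5), whose right side is at most $2R(\sigma)$ by Lemma 1(a). □

The next lemma allows inexact scores and frozen labels, which Appendix B will need. Let $E,P,G,u$ be the parameters of any phase, and let $t_h=\sqrt{G/n_h}$. Call a point $i$ *informative* if $|x_i\cdot(\mu_h-c_h)|\ge t_h$ for some $h$.

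**Lemma 3.** *Let $\Psi(c)\le P$ and $I\subseteq[n]$. Suppose that the scores satisfy*

$$\big|s_h(i)-(\|\mu_h\|^2-2x_i\cdot c_h)\big|\le\sqrt{G/n}\qquad(i\in I,\ h\in[k]).\tag{7}$$

*Let $\sigma$ minimize the scores on $I$ and agree with $\tau$ elsewhere. Let $U$ be the set of points of $I$ whose two smallest scores differ by at most $2u$. If $R(\sigma)>E$, then $U$ contains at least $E/(4u)$ informative points, and these form at least a fraction $q_0=2^{-34}\beta^5$ of $U$.*

*Proof.* For all $i\in I$ and all $h$,

$$|s_h(i)-s_h^*(i)|\le2\sqrt{8P/(\beta n)}+\sqrt{G/n}\le u.$$

So every mislabeled point belongs to $U$ and has regret at most $2u$. Also, each $i\in U$ has $r_i(g)\le4u$ for some $g\ne\tau(i)$. Lemma 1(c) gives $|U|\le512nu/\beta$.

If $i\in I$ is not informative, then $|s_h(i)-s_h^*(i)|\le3t_h$ for all $h$. If such a point has $\tau(i)=h\ne g=\sigma(i)$, its regret is at most $t=6\sqrt{G/\nu_{hg}}$. The bounds $E\le E_1$ and $\nu_{hg}\ge\beta n/8$ give $t<\beta/128$. By Lemma 1(b), the total regret of the non-informative points is at most

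$$\sum_{h\ne g}\frac{128\cdot36\,G\,\nu_{hg}}{\beta n}\le\frac{4608\,kG}{\beta}\le\frac E2.$$

Informative points therefore carry regret at least $E/2$, so at least $E/(4u)$ of them are mislabeled. Their share of $U$ is at least

$$\frac{\beta E}{2048nu^2}\ge2^{-17}\beta^2\frac EP.$$

Every phase has $E/P\ge2^{-17}\beta^3$. □

**Proof of Theorem 1.** Say that a run is *on course* if the following hold.

- It guesses $\hat n_h=n_h$ and $|b_h-\|\mu_h\|^2|\le n^{-2}$ for all $h$.
- In every round with $R(\sigma)\le E$, it does nothing.
- In every other round, it chooses $i$, $h$ and a sign with $\pm x_i\cdot(\mu_h-c_h)\ge t_h$.

The initial guesses are correct with probability at least $n^{-4k}$. They imply (7) with $I=[n]$, since $E\ge\lambda_0/4$ in every phase and $n$ is large.

An update of the third kind lowers $\|c_h-\mu_h\|^2$ by at least $2t_h^2-t_h^2$. It thus lowers $\Psi$ by at least $G$.

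Suppose that a phase starts with $\Psi\le P$. This holds in the first phase, where $c=0$. By Lemma 3, each round stays on course with probability at least $q_0/(4k)$. If all rounds do, the phase ends with $R(\sigma)\le E$. Indeed, once this inequality holds, nothing changes. If instead all $\lceil P/G\rceil$ rounds make an update, then $\Psi=0$, no point is informative, and Lemma 3 again gives $R(\sigma)\le E$. By Lemma 2, the next phase starts with $\Psi\le4E$, which is its value of $P$.

A run that stays on course ends with $R(\sigma)\le\lambda_0/2$. Hence $\sigma=\tau$ by Lemma 1(a). There are $T=O(k/\beta^4+(k/\beta)\log n)$ rounds, so a run outputs $\tau$ with probability at least

$$\pi=n^{-4k}\left(\frac{q_0}{4k}\right)^T\ge2^{-\mathrm{poly}(1/\beta)}\,n^{-O((k/\beta)\log(1/\beta))}.$$

This holds for each optimal $\tau$, so there are at most $1/\pi$ optima. With $\lceil n/\pi\rceil$ independent runs, the failure probability is at most $e^{-n}$. □

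**Proof of Corollary 1.** Choose $k$ support points at mutual distance at least $6r>0$. The ball of radius $r$ around each has probability at least some $w>0$. Except with probability $ke^{-wn/8}$, each ball contains at least $wn/2$ samples. Given any $k-1$ centers, one of the chosen points is at distance at least $3r$ from all of them. Adding it as a center saves at least $4r^2-r^2$ on each sample in its ball. So (2) holds with $\beta=\min(1/2,\,3r^2w/2)$. □

## Appendix B: Proof of Theorem 2

By Lemma 1(a), it suffices to find a firm clustering. Here *polylog* means $(\beta^{-1}\log n)^{O(1)}$. We use an accuracy $\eta=1/\text{polylog}$ and an oversampling factor $\Lambda=\text{polylog}$, chosen in this order.

### Estimating kernel sums

We begin with a standard Nyström bound [8, 17].

**Lemma 4.** *With probability $1-O(n^{-3})$, we can use $O(n^{3/2}\log n)$ evaluations to compute a matrix $\tilde K$ such that $W=K-\tilde K$ satisfies $|W_{ij}|\le1$ for all $i,j$, and $\sum_jW_{ij}^2\le\sqrt n$ for all $i$.*

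*Proof.* Select each point independently with probability $p_0=32\ln n/\sqrt n$, and read the selected columns. These determine the Gram matrix $\tilde K$ of the projections of the data onto the span of the selected points. Then $W$ is the Gram matrix of the residuals, so $|W_{ij}|\le1$.

On the span of the data, let $\Sigma=\sum_ix_ix_i^\top$. Let $\hat\Sigma$ be the same sum over the selected points, divided by $p_0$. The matrix Chernoff bound [20] states that a sum of independent positive semidefinite matrices of dimension at most $n$, each of norm at most $\varrho$, with total expectation $\mathrm{Id}$, dominates $\mathrm{Id}/2$ except with probability $ne^{-1/(8\varrho)}$.

Apply it to $\hat\Sigma+\sqrt n\,\mathrm{Id}$, multiplied on both sides by $(\Sigma+\sqrt n\,\mathrm{Id})^{-1/2}$. After splitting the deterministic term into small pieces, we may take $\varrho=1/(p_0\sqrt n)$. We obtain

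$$\hat\Sigma+\sqrt n\,\mathrm{Id}\succeq\tfrac12(\Sigma+\sqrt n\,\mathrm{Id}).$$

Thus $v^\top\Sigma v\le\sqrt n$ for each unit vector $v$ orthogonal to the selected points. This means $\|W\|\le\sqrt n$, and so $(W^2)_{ii}\le\|W\|W_{ii}\le\sqrt n$. □

**Lemma 5.** *Let $I\subseteq[n]$, $0<A\le n$ and $p=\min(1,\Lambda\sqrt n/A)$. Read each entry in $I\times[n]$ independently with probability $p$. Let the coefficients $|w_{ij}|\le2$ be fixed beforehand and supported on at most $a$ rows of $I$. Then $\sum w_{ij}K_{ij}$ can be estimated within $\eta\sqrt{aA}$, except with probability $2e^{-\eta^2\Lambda/10}$.*

*Proof.* Compute the contribution of $\tilde K$ exactly, and add $w_{ij}W_{ij}/p$ for each sampled entry. The estimate is unbiased, and it is exact if $p=1$. Otherwise its variance is at most $4a\sqrt n/p=4aA/\Lambda$, and each term is at most $2/p\le2\sqrt A/\Lambda$ in absolute value. Apply Bernstein's inequality. □

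We call this a *sample at scale $A$*. One sample serves many sums at once, by a union bound.

### The outer loop

We follow the variational principles of Ekeland [12] and Borwein and Preiss [7]. Let

$$L=\lceil\log_2n\rceil+1,\qquad\lambda=\lambda_0/L,\qquad A_j=n2^{-j}.$$

Start with any balanced clustering $\sigma^0$ and with $\Phi_0=D$. For $0\le j<L$, level $j$ computes a clustering $\sigma^{j+1}$ with all cluster sizes at least $\beta n/16$ such that

$$\Phi_j(\sigma^{j+1})\le\min\Phi_j+\lambda A_j/2.\tag{8}$$

We then set $\Phi_{j+1}=\Phi_j+\lambda d(\cdot,\sigma^{j+1})$.

By the triangle inequality, every minimizer of every $\Phi_j$ is firm. Moreover, each minimizer of $\Phi_j$ is within distance $A_j$ of $\sigma^j$. This is trivial for $j=0$. For a minimizer $\tau'$ of $\Phi_{j+1}$, it follows from

$$\Phi_j(\tau')+\lambda d(\tau',\sigma^{j+1})\le\Phi_j(\sigma^{j+1})\le\Phi_j(\tau')+\lambda A_{j+1}.$$

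Since $A_L<1$, the clustering $\sigma^L$ is itself a minimizer, and hence firm.

It remains to implement a level. Write $A=A_j>1/2$, $\bar A=\max(A,\sqrt n)$ and $\bar\sigma=\sigma^j$. Fix a minimizer $\tau$ of $\Phi_j$, and use the notation of Appendix A for it.

**Step 1: the active points.** Use a sample of all rows at scale $n$ to estimate the scores $\|m_h(\bar\sigma)\|^2-2x_i\cdot m_h(\bar\sigma)$. For small $\eta$, the error is at most

$$\frac{256\eta}{\beta^2n}+\frac{32\eta}{\beta\sqrt n}\le\frac1{\sqrt n}.$$

Also $\|m_h(\bar\sigma)-\mu_h\|\le2A/|\bar\sigma_h|\le32A/(\beta n)$. So the estimates are within $v=129\bar A/(\beta n)$ of $s_h^*(i)$.

Let $I$ contain each $i$ for which some $g\ne\bar\sigma(i)$ has an estimated score at most $2v$ above that of $\bar\sigma(i)$. Then $\tau=\bar\sigma$ outside $I$. A point of $I$ with $\tau(i)=\bar\sigma(i)$ has $r_i(g)\le4v$ for some $g\ne\tau(i)$. By Lemma 1(c),

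$$|I|\le A+512nv/\beta=O(\bar A/\beta^2).$$

With $p=\min(1,\Lambda\sqrt n/A)$, it follows that

$$p\,|I|\,n=O(\Lambda n^{3/2}/\beta^2).\tag{9}$$

**Step 2: the candidates.** Run $N$ copies of Algorithm 1 in lockstep, with $E_{\rm stop}=\lambda A/8$ and three changes.

- Points outside $I$ keep their labels from $\bar\sigma$ and are excluded from $U$.
- In line 6, all copies estimate their products $x_i\cdot m_h(\sigma)$, $i\in I$, from one fresh sample at scale $A$.
- In each round, a fresh common pool $S$ includes each point of $I$ independently with probability $p$. We read its columns. Each copy uses $U\cap S$ in place of $U$, so its update adds no further error.

Every phase has $E\ge\lambda A/16$. Therefore

$$\sqrt{G/n}=\Omega\!\left(\frac{\beta\sqrt A}{n\sqrt{kL}}\right),\qquad\frac E{4u}\ge\frac{\sqrt A}{\text{polylog}}.$$

By Lemmas 2 and 5, the left side of (7) is at most $n^{-2}+32\eta\sqrt A/(\beta n)$ for a copy that is on course. So (7) holds for small $\eta$.

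Suppose that such a copy has $R(\sigma)>E$. If $p<1$, then by Lemma 3 the expected number of informative points in $U\cap S$ is at least $\Lambda/\text{polylog}$. By Chernoff bounds, these points form at least a fraction $q_0/4$ of $U\cap S$, except with probability $2e^{-\Lambda/\text{polylog}}$. If $p=1$, the fraction is at least $q_0$.

Until an estimate or a pool fails, each copy that is on course therefore remains so with conditional probability at least $q_0/(16k)$ per round. Given the history and the pool, the copies choose independently. Take $N=\lceil n^{4k+1}(16k/q_0)^T\rceil$, where $T=O(k/\beta^4+(k/\beta)\log n)$ bounds the number of rounds. Coupling with independent trials shows that, barring such failures, some copy stays on course except with probability $e^{-n}$.

Its output $\sigma^\circ$ has $R(\sigma^\circ)\le\lambda A/8$. By (4) and Lemma 1(a),

$$\Phi_j(\sigma^\circ)\le\Phi_j(\tau)+R(\sigma^\circ)+\lambda_0d(\sigma^\circ,\tau)\le\min\Phi_j+\lambda A/4.\tag{10}$$

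By Lemmas 1(a) and 2, it also has $d(\sigma^\circ,\bar\sigma)\le2A$ and all cluster sizes at least $\beta n/16$. Discard the outputs that lack either of these two properties.

**Step 3: the selection.** Estimate each $Q_h(\bar\sigma)$ from a fresh sample of all rows at scale $n$. The error $e_h$ satisfies $|e_h|\le\eta n$. For a remaining candidate $\sigma$,

$$Q_h(\sigma)-Q_h(\bar\sigma)=(\mathbf 1_{\sigma_h}-\mathbf 1_{\bar\sigma_h})^\top K(\mathbf 1_{\sigma_h}+\mathbf 1_{\bar\sigma_h}).$$

This sum involves at most $2A$ rows, all in $I$. A fresh sample at scale $A$ estimates it within $2\eta A$.

Insert these estimates in (1). Apart from the term $-\sum_he_h/|\bar\sigma_h|$, which is common to all candidates, the error in $D(\sigma)$ is at most

$$\sum_h\left(\eta n\left|\frac1{|\sigma_h|}-\frac1{|\bar\sigma_h|}\right|+\frac{2\eta A}{|\sigma_h|}\right)\le\frac{544k\eta A}{\beta^2n}\le\frac{\lambda A}8$$

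for small $\eta$. The penalties in $\Phi_j$ are known exactly. By (10), the candidate with the least estimated $\Phi_j$ satisfies (8).

### Total cost

There are $N\cdot\mathrm{poly}(n/\beta)$ estimates and pool events, and $\log N$ is polylog. A polylogarithmic $\Lambda$ thus makes their total failure probability at most $1/(2n)$. The number of samples and pools is polylog. Each costs $O(\Lambda n^{3/2}/\beta^2)$ evaluations except with probability $e^{-\Omega(\sqrt n)}$, by (9) and a Chernoff bound. We abort if this budget is exceeded. The running time is $N\cdot\mathrm{poly}(n/\beta)$. □

## Appendix C: Proof of Theorem 3

### Orthogonal circles

Take $r$ orthogonal planes, and put $2N\ge4$ equally spaced unit vectors $x_{a,j}$, $j\in\mathbb Z_{2N}$, in plane $a$. Let $n=2Nr$, and let $K_0$ be the Gram matrix. Encode a clustering by a sign vector $s$. Call it a *halving* if it cuts every circle into two arcs of $N$ points. Put

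$$H=\frac1{\sin(\pi/2N)}\in[2N/\pi,\,N],\qquad\Gamma=\frac{4rH^2}n\ge\frac{4n}{\pi^2r}\ge1.$$

**Lemma 6.** *Under $K_0$, every halving has distortion $n-\Gamma$. Every other clustering has distortion at least $n-\Gamma+n^{-3}$.*

*Proof.* The claim is clear if a cluster is empty. Otherwise let $f_a$ be the fraction of plus signs on circle $a$, and let $f$ be the average of the $f_a$. Put $w_a=4f_a(1-f_a)$ and $w=4f(1-f)$. Let $H^2\rho_a$ be the squared norm of the sum of the plus points on circle $a$, and let $\rho$ be the average of the $\rho_a$.

For a given number of points, this norm is largest on an arc. Hence $\rho_a\le\sin^2(\pi f_a)\le w_a^2\le w_a$. By (1), $D=n-\Gamma\rho/w$, which equals $n-\Gamma$ for a halving. In general,

$$D-(n-\Gamma)\ge w-\rho=\frac4r\sum_a(f_a-f)^2+\frac1r\sum_a(w_a-\rho_a).$$

If the $f_a$ are not all equal, the first term is at least $1/(2rN^2)$. If they all equal $f\ne1/2$, the second is at least $w(1-w)\ge N^{-3}$.

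In the remaining case all $f_a=1/2$, and the plus points of some circle $a$ do not form an arc. Let $e$ be a unit vector in its plane along their sum, chosen arbitrarily if the sum is zero. Apart from at most one antipodal pair, all points of this circle have $|x_{a,j}\cdot e|\ge1/H$. One of those points must have $s_{a,j}\,x_{a,j}\cdot e<0$, or the plus points would form an arc. Thus

$$2H\sqrt{\rho_a}=\sum_js_{a,j}\,x_{a,j}\cdot e\le2H-2/H.$$

So $\rho_a\le1-N^{-2}$, and $w-\rho\ge1/(rN^2)$. □

Let $B$ be any symmetric matrix with zero diagonal and entries in $[-1,1]$. Define

$$K=\tfrac12\big(K_0+n^{-6}(B+n\,\mathrm{Id})\big).\tag{11}$$

The matrix $B+n\,\mathrm{Id}$ is positive semidefinite with trace $n^2$. So $K$ is a Gram matrix with $K_{ii}\le1$, and $D_1^*-D_2^*\ge\Gamma/2\ge n/(5r)$.

Distortion is linear in the kernel, and the perturbation contributes between $0$ and $n^{-4}/2$. On halvings, it contributes a constant minus $n^{-7}s^\top Bs/2$. By Lemma 6, the optimal clusterings are exactly the halvings that maximize $s^\top Bs$.

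### Proof of (a)

In multicolored clique, a graph has $r$ independent classes of $N$ vertices, and we seek a clique with one vertex in each class. Under the hypothesis, this has no algorithm with running time $f(r)N^{o(r)}$ [9].

Name the vertices $(a,j)$ with $0\le j<N$, and let $\ell_{(a,j)}(s)=(s_{a,j+1}-s_{a,j})/2$. Define the symmetric matrix $B$ by

$$s^\top Bs=\sum_{\text{edges }vv'}\ell_v(s)\,\ell_{v'}(s).$$

It has zero diagonal and entries of magnitude at most $1/2$. In a halving, exactly one vertex of each class has $\ell_v\ne0$, and its value is $\pm1$. Every choice of vertices and signs occurs. So the maximum is $\binom r2$ exactly when the clique exists.

To obtain rational input, round the entries of (11) to multiples of $n^{-12}$ and add $n^{-11}\mathrm{Id}$. The matrix remains positive semidefinite. Each distortion changes by $O(n^{-10})$, while non-optimal clusterings were worse by at least $n^{-7}/2$. The resulting instance has gap $\beta=1/(6r)$, which proves (a).

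### Proof of (b)

Take $r=1$. Choose a uniform pair $\{i,j\}$ of distinct, non-antipodal points and a uniform sign $\xi$. Let $B_{ij}=B_{ji}=\xi$, with all other entries zero. Every optimum has $s_is_j=\xi$. An algorithm with $o(n^2)$ evaluations reads this entry with probability $o(1)$. Otherwise its output is independent of $\xi$. It therefore succeeds with probability at most $1/2+o(1)$.

### Proof of (c)

Let $n=3N+1$ be large, and let $J=\lfloor c\sqrt N\rfloor$ for a small constant $c>0$. Choose a uniform sign $\xi$. For $i\le N$, independently draw a uniform label $g_i\in[J]$ and a bit $z_i$ of mean $1/2+10\xi/\sqrt N$. With orthonormal vectors $e_1,e_2,\dots$, put $y_i=e_{g_i}/4$ if $z_i=1$, and $y_i=e_{J+i}/4$ otherwise.

The data consist of $N$ *left* points $(-1,y_i)$, $2N$ *right* points $(1,0)$, and one *probe* $(-Y_0/4,0)$, where $Y_0=1/(64J)$. After scaling by $1/2$, all norms are at most one and $D_1^*-D_2^*\ge(2/9-o(1))n\ge n/5$. We work with the unscaled points.

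*A fixed point reveals $\xi$.* The right points coincide, so they share a cluster. Its centroid has first coordinate at least $0.3$. The other centroid has first coordinate in $[-1,0]$. A left point is at squared distance at least $1.69$ from the former and at most $1.25$ from the latter. So all left points lie in the other cluster.

Let $Y=\|N^{-1}\sum_iy_i\|^2$. Wherever the probe is placed, its squared distance to the left centroid minus that to the right centroid is $Y-Y_0+O(1/N)$, with an absolute implied constant. Now

$$Y=\frac{N+Z}{16N^2},\qquad Z=\sum_{i\ne j}z_iz_j\mathbf 1\{g_i=g_j\}.$$

Let $M=\sum_iz_i$. Given the bits, $Z$ has mean $M(M-1)/J$. Its variance is at most $2N^2/J$, by pairwise independence over unordered pairs. By Chebyshev's inequality, with probability at least $0.99-o(1)$ we have both $\xi(M-N/2)\ge5\sqrt N$ and $|Z-M^2/J|\le2N$. Then $\xi(M^2-N^2/4)\ge2N^{3/2}$, and

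$$\xi(Y-Y_0)\ge\frac{2/c-3}{16N}.$$

For small $c$, the cluster of the probe therefore determines $\xi$.

*Learning $\xi$ is expensive.* Consider an algorithm making $q$ evaluations. Only the entries between distinct left points carry information. To answer such a query, a simulator tests whether $g_i=g_j$. It reads $z_i$ and $z_j$ only if the labels collide.

Call a point *fresh* if it has been in no collision and in fewer than $J/2$ queries. Condition on the algorithm's coins, the bits, all earlier test outcomes and all other labels. The label of a fresh point is then uniform on at least $J/2$ values. So a query with a fresh endpoint collides with probability at most $2/J$.

In expectation, at most $4q/J$ points have their first collision while fresh. At most $4q/J$ points take part in $J/2$ or more queries. By Markov's inequality, the simulator reads at most $800q/J$ bits with probability $0.99$.

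Stopping it at this limit gives a test that identifies $\xi$ with probability at least $0.6$. Each bit contributes $O(1/N)$ to the Kullback–Leibler divergence between the two values of $\xi$. By Pinsker's inequality, such a test needs $\Omega(N)$ bits. Hence $q=\Omega(NJ)=\Omega(n^{3/2})$. □
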